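\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expt}[1]{\langle #1\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Linear Regression on Submanifolds of Any Codimension:\\ Solution Formulas and Resonant Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
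\maketitle

\begin{abstract}
We study the least squares fit of an affine function to a smooth target on a patch of size $L$ of an $m$-dimensional submanifold of $\R^d$. Liu, He and Tsai computed the solution for quadratic hypersurfaces and monomial curves, and left general codimension open. We give its full asymptotic expansion at every point of finite type, for all $m$ and $d$. The slope can diverge as $L\to0$. For sampled data and a generic target, the exponent of divergence is exactly the number of osculating spaces of less than maximal dimension. We then treat a generic closed manifold as a whole. The slope converges uniformly unless $|d+1-\binom{m+\nu}{m}|<m$ for some $\nu\ge2$. In these resonant dimensions it either stays bounded or has a maximum of order exactly $1/L$ and a power-law tail. We determine which alternative holds for every target, and how much noise removes the blow-up.
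\end{abstract}

\section{Introduction}

According to the manifold hypothesis, data recorded in a high-dimensional space $\R^d$ often lie near a submanifold $\cM$ of much smaller dimension $m$. A model trained on such data is nevertheless defined on all of $\R^d$. Its behavior away from $\cM$, and hence its stability on out-of-distribution inputs, depends on how $\cM$ bends in the ambient space.

Liu, He and Tsai \cite{LHT} made this dependence explicit for local linear regression. Given a target $g:\R^d\to\R$, a point $p\in\cM$, and data $X$ spread over a patch of $\cM$ of size $L$ around $p$, the problem is
\begin{equation}\label{eq:ls}
\min_{w\in\R^d,\ b\in\R}\ \big\langle\,|w\cdot(X-p)+b-g(X)|^2\,\big\rangle ,
\end{equation}
where $\expt{\cdot}$ is the average over the data. The size of the optimal slope $w^*$ measures how strongly the prediction reacts to a displacement of the input. Their main result \cite[Theorem 2.4]{LHT} concerns the hypersurface $y=\sum_i\kappa_iu_i^2$, with $u$ uniform on $[-L,L]^{d-1}$. It gives the normal slope
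\begin{equation}\label{eq:LHT}
w_y^*=\partial_yg+\frac12\,\frac{\sum_i\kappa_i\,\partial_{u_i}^2g}{\sum_i\kappa_i^2}+\cO(L^2).
\end{equation}
They also treat monomial curves. For general codimension they give a sufficient condition for ill-posedness and leave the solution formula open.

This paper answers three questions.
\begin{enumerate}
\item \emph{What is the solution in general codimension?} Theorem \ref{thm:formula} gives it to all orders in $L$, at every point of finite type. The manifold is not replaced by a polynomial model, and the data need not be uniform or symmetric. Corollary \ref{cor:regular} gives closed forms that contain \eqref{eq:LHT}.
\item \emph{When is the solution stable as $L\to0$?} Theorem \ref{thm:rate} finds the exact rate of divergence at a point for sampled data. Theorem \ref{thm:global} settles the question for every smooth target on a generic closed manifold, with matching upper and lower bounds.
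\item \emph{How much noise restores stability?} Theorem \ref{thm:noiseformula} extends the formulas to noisy data, and Theorem \ref{thm:noise} identifies the sharp noise level.
\end{enumerate}

\subsection*{Other related work}

\paragraph{Regression and local covariance on manifolds.}
Statistical work on local regression with manifold data estimates the target or its tangential derivatives \cite{BL,ABT,CW}. Wu and Maggioni \cite{WM} consider data that fill a tube around the manifold. Wu and Wu \cite{WW} expand the local covariance matrix and its regularized inverse in any codimension, in terms of the second fundamental form, in order to analyze locally linear embedding. The unregularized normal slope studied here involves fundamental forms of all orders. The regularizing effect of noise on flat data manifolds was studied by He, Tsai and Ward \cite{HTW}.

\paragraph{Local approximation.}
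Problem \eqref{eq:ls} is an instance of best local approximation \cite{CSS,CDR}. That theory gives convergence to a Taylor interpolant when the approximating space interpolates a complete jet uniquely. In our notation this is the case of a regular point with $d=n_r$. Our space $V$ is the least space of de Boor and Ron \cite{dBR}, studied on embedded manifolds by Izumi \cite{Izumi}. Rescaling a basis by its orders of vanishing is a standard device, used for example for flat limits of kernel matrices \cite{BU}.

\paragraph{Higher order geometry of embeddings.}
Osculating spaces and their degeneracies were studied by Pohl \cite{Pohl} and Feldman \cite{Feldman}. The dimension count that excludes degenerate points on a generic manifold is Feldman's. Our contribution is to determine the effect of such points on the regression.

\section{Local linear regression in any codimension}

\begin{assumptions}
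The following conventions hold throughout.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $\cM\subset\R^d$ is a smooth embedded submanifold of dimension $1\le m<d$, and $g$ is smooth.
\item An orthonormal frame identifies $T_p\cM$ with $\R^m$. Near $p$, the manifold consists of the points $p+\phi(u)$, where $\phi(u)=(u,h(u))$ in tangent and normal components and $h(u)=\cO(|u|^2)$. We put $G(u)=g(p+\phi(u))$.
\item The data are $X=p+\phi(L\xi)$. The law $\mu$ of $\xi$, called the \emph{design}, is a fixed compactly supported probability measure on $\R^m$.
\end{enumerate}
\end{assumptions}

The design of \cite{LHT} is uniform on the cube $[-1,1]^m$. A design is \emph{symmetric} if $-\xi$ also has law $\mu$. It \emph{determines} a space of polynomials if no nonzero member of the space vanishes on its support. A design with a density determines every such space.

We write $\cH_j$ for the homogeneous polynomials of degree $j$ on $\R^m$, and $\cP_j$ for the polynomials of degree at most $j$. The Taylor terms of degree $j$ of $\phi$ and $G$ at $0$ are $\phi_j$ and $G_j$, and likewise for other functions of $u$. Finally,
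\[
n_j=\dim(\cH_1\oplus\dots\oplus\cH_j)=\binom{m+j}{m}-1 .
\]

\subsection{Two curves in $\R^2$}

Let $g(u,y)=u^2$ and let $\xi$ be uniform on $[-1,1]$. On the curve $y=u^4$, parity separates $u$ from $1$ and $y$, so
\[
w_y^*=\frac{\expt{\xi^6}-\expt{\xi^2}\expt{\xi^4}}{\expt{\xi^8}-\expt{\xi^4}^2}\,L^{-2}=\frac{15}{14}\,L^{-2}.
\]
On the curve $y=\kappa u^2+\tau u^3$, we expand in the Legendre polynomials $\xi^2-\frac13$ and $\xi^3-\frac35\xi$, whose mean squares are $\frac4{45}$ and $\frac4{175}$. This gives
\[
w_y^*=\frac{\kappa}{\kappa^2+\frac9{35}\tau^2L^2}.
\]
The examples show two effects that \eqref{eq:LHT} does not capture.
\begin{enumerate}
\item \textbf{Divergence at a point.} The slope can diverge on a fixed manifold although the problem is well-posed for every $L$.
\item \textbf{Divergence near a point.} When $\tau\ne0$, the second slope converges for every fixed $\kappa$, including $\kappa=0$. Its maximum over $\kappa$ is nevertheless $\sqrt{35}/(6|\tau|L)$. Pointwise formulas therefore do not decide stability on a whole manifold.
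\end{enumerate}

\subsection{Points of finite type}

Let $J_0=0$, and define
\[
J_j:\R^d\to\cH_1\oplus\dots\oplus\cH_j,\qquad J_jw=w\cdot\phi_1+\dots+w\cdot\phi_j .
\]
The $j$-th \emph{osculating space} $W_j=(\ker J_j)^\perp$ is spanned by the derivatives of $\phi$ at $0$ of orders $1,\dots,j$. Put
\[
E_j=W_j\cap W_{j-1}^\perp,\qquad F_j:E_j\to\cH_j,\quad F_jv=v\cdot\phi_j,\qquad V_j=F_j(E_j).
\]
Thus $E_1$ is the tangent space, and $F_j$ is the $j$-th fundamental form up to a factor $j!$.

The \emph{type} $r$ of $p$ is the least $j$ with $W_j=\R^d$, or $\infty$ if there is none. The \emph{first gap} $s\ge2$ is the least $j$ with $V_j\neq\cH_j$. We call $e=\max(r-s,0)$ the \emph{defect} of $p$, and call $p$ \emph{regular} if $e=0$.

\begin{lemma}[Local representation]\label{lem:local}
Each $F_j$ is injective, and $v\cdot\phi=F_jv+\cO(|u|^{j+1})$ for $v\in E_j$. The map $J_j$ is surjective exactly when $j<s$, and injective exactly when $j\ge r$. Hence $e$ is the number of $j$ with $\dim W_j<\min(d,n_j)$.
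\end{lemma}

\begin{proof}
If $v\in E_j$, then $J_{j-1}v=0$, which gives the expansion. If also $F_jv=0$, then $v\in W_j\cap\ker J_j=\{0\}$. It follows that $\rank J_j=\dim W_j=\sum_{i\le j}\dim V_i$, and this gives the other claims.
\end{proof}

We assume $r<\infty$, so that $\R^d=E_1\oplus\dots\oplus E_r$. This loses little. If $\cM$ lies near $p$ in an affine subspace $p+W$, the component of $w$ in $W^\perp$ is free. The minimum norm solution is then found by working in $W$. After this reduction every point of an analytic manifold has finite type. So does every point in a dense open subset of a smooth manifold. Indeed, where $\dim W_1,\dots,\dim W_{d+1}$ are locally constant, we have $W_j=W_{j+1}$ locally for some $j\le d$. The bundle $W_j$ is then closed under differentiation, so it is a constant subspace containing the tangent spaces.

Next we remove from $G$ the Taylor terms that an affine function can match. Start with $R^1=G-G(0)$. Given $R^j=\cO(|u|^j)$ with $(R^j)_j\in V_j$, set
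\begin{equation}\label{eq:elim}
a_j=F_j^{-1}(R^j)_j,\qquad R^{j+1}=R^j-a_j\cdot\phi=\cO(|u|^{j+1}).
\end{equation}
Stop at the first index $k$ for which $(R^k)_k\notin V_k$ or $k=r$. Then $\min(r,s)\le k\le r$. Write
\[
a=a_1+\dots+a_{k-1},\qquad R=R^k,\qquad q=R_k,\qquad V=\R\oplus V_1\oplus\dots\oplus V_r .
\]
For $c=(c_0,\dots,c_r)\in\R\oplus E_1\oplus\dots\oplus E_r$, define linear maps into $L^2(\mu)$ by
\[
T_0c=c_0+\sum_{j=1}^rF_jc_j,\qquad T_nc=\sum_{j=1}^rc_j\cdot\phi_{j+n}\quad(n\ge1),
\]
and put $M_n=\sum_{i=0}^nT_i^*T_{n-i}$.

\begin{theorem}[Solution formula in any dimension and codimension]\label{thm:formula}
Suppose that $p$ has finite type and that $\mu$ determines $V$. For all small $L>0$, problem \eqref{eq:ls} has the unique solution
\begin{equation}\label{eq:formula}
w^*=a+\sum_{j=1}^rL^{k-j}c_j(L),\qquad b^*=g(p)+L^kc_0(L),
\end{equation}
where $c_0(L)\in\R$ and $c_j(L)\in E_j$ are smooth in a neighborhood of $L=0$. Their values at $0$ are determined by
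\[
c_0(0)+\sum_{j=1}^rF_jc_j(0)=\Pi q,
\]
where $\Pi$ is the orthogonal projection of $L^2(\mu)$ onto $V$. The Taylor coefficients of $c(L)$ are
\begin{equation}\label{eq:recursion}
c^{(n)}=M_0^{-1}\Big(\sum_{i=0}^nT_i^*R_{k+n-i}-\sum_{i=1}^nM_ic^{(n-i)}\Big).
\end{equation}
If $\mu$ is symmetric, every term in \eqref{eq:formula} is an even function of $L$.
\end{theorem}

\begin{proof}
For $L\ne0$, regard \eqref{eq:formula} as an invertible change of unknowns from $(w,b)$ to $c$. The residual in \eqref{eq:ls} becomes $L^k\big(T(L)c-\rho(L)\big)$, where
\[
T(L)c=c_0+\sum_{j=1}^rL^{-j}c_j\cdot\phi(L\xi),\qquad \rho(L)=L^{-k}R(L\xi).
\]
By Lemma \ref{lem:local} and Taylor's formula with integral remainder, $T$ and $\rho$ extend smoothly across $L=0$. Their Taylor coefficients are $T_n$ and $R_{k+n}$.

The map $T_0$ is an isomorphism onto $V$, and $\mu$ determines $V$, so $M_0$ is positive definite. The normal equations $T(L)^*T(L)c=T(L)^*\rho(L)$ therefore have a unique solution near $L=0$, and it is smooth in $L$. At $L=0$ they say that $T_0c=\Pi q$. Comparing Taylor coefficients gives \eqref{eq:recursion}.

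If $\mu$ is symmetric, $L$ and $-L$ define the same problem \eqref{eq:ls}. By uniqueness, $b^*$ and the component of $w^*$ in each $E_j$ are even.
\end{proof}

\subsection{Regular points}

Let $\mu$ have a density. For $f\in\cH_j$, let $f^\perp$ be $f$ minus its $L^2(\mu)$ projection onto $\cP_{j-1}$. We equip $\cH_j$ with the inner product $\expt{f^\perp\tilde f^\perp}$ and let $F_j^*$ be the corresponding adjoint.

For the cube, $(u^\alpha)^\perp$ is a product of monic Legendre polynomials. The monomials are then orthogonal in $\cH_j$, with squared norms
\begin{equation}\label{eq:legendre}
\prod_{i=1}^m\omega_{\alpha_i},\qquad \omega_n=\frac{4^n}{2n+1}\binom{2n}{n}^{-2}.
\end{equation}

\begin{corollary}[Closed forms]\label{cor:regular}
Let $\mu$ have a density.
\begin{enumerate}[label=(\roman*)]
\item At a regular point,
\[
w^*=a_1+\dots+a_{r-1}+(F_r^*F_r)^{-1}F_r^*q+\cO(L).
\]
The error is $\cO(L^2)$ if $\mu$ is symmetric.
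\item Let $\mu$ be uniform on the cube. Suppose that the normal coordinates are $y_\alpha=u^TK_\alpha u+\cO(|u|^3)$, with $K_1,\dots,K_{d-m}$ symmetric and linearly independent. Put $H=\nabla_u^2g(p)$ and
\[
[K,K']=\sum_iK_{ii}K'_{ii}+5\sum_{i<l}K_{il}K'_{il},
\]
and let $\beta$ solve $\sum_{\alpha'}[K_\alpha,K_{\alpha'}]\beta_{\alpha'}=\frac12[K_\alpha,H]$ for all $\alpha$. Then
\[
\begin{dcases}
w_u^*=\nabla_ug(p)+\cO(L^2),\\
w_y^*=\nabla_yg(p)+\beta+\cO(L^2),\\
b^*=g(p)+\frac{L^2}{3}\tr\Big(\frac H2-\sum_\alpha\beta_\alpha K_\alpha\Big)+\cO(L^4).
\end{dcases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
At a regular point, $k=r$ and $V=\cP_{r-1}\oplus V_r$. Minimizing first over $\cP_{r-1}$ shows that $c_r(0)$ minimizes the norm of $F_rv-q$ in $\cH_r$. With Theorem \ref{thm:formula}, this proves (i).

In (ii) we have $r=2$ and $q=u^T\big(\frac12H+\sum_\alpha\partial_{y_\alpha}g(p)\,K_\alpha\big)u$. By \eqref{eq:legendre}, the inner product of $u^TKu$ and $u^TK'u$ is $\frac4{45}[K,K']$. Hence $c_2(0)=\nabla_yg(p)+\beta$. Parity gives $c_1(L)=\cO(L)$ and $c_0(L)=c_0(0)+\cO(L^2)$, and $c_0(0)=\expt{q-F_2c_2(0)}$.
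\end{proof}

For a single diagonal matrix $K_1$, part (ii) is \eqref{eq:LHT}, now for the hypersurface itself instead of its quadratic model.

In higher codimension the leading Taylor terms of the coordinates do not determine the limit. Take $\phi=(u,\ k_2u^2+\tau u^3,\ k_3u^3)$ with $k_2k_3\neq0$, and $g=u^2$. Part (i) gives $w_3^*\to-\tau/(k_2k_3)$, whereas the monomial model of \cite[Theorem B.2]{LHT} gives $0$.

\subsection{Points of positive defect}

\begin{theorem}[Exact rate of divergence]\label{thm:rate}
Let $p$ have finite type, and fix $g$.
\begin{enumerate}[label=(\roman*)]
\item For every design that determines $V$, we have $|w^*|=\cO(L^{k-r})$, and $r-k\le e$.
\item We have $r-k=e$ unless the $s$-jet of $g$ at $p$ lies in a proper linear subspace.
\item Let $\mu$ be the empirical measure of $N\ge d+1$ independent points drawn from a density on $\R^m$. Almost surely $\mu$ determines $V$ and, if $k<r$, the vector $L^{r-k}w^*$ has a nonzero limit.
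\end{enumerate}
In particular, the sampled slope converges almost surely for every target if and only if $p$ is regular.
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:formula}. Part (ii) is trivial when $e=0$. If $e>0$ and $k>s$, then $G_1+\dots+G_s=J_sa$ lies in the proper subspace $\ran J_s$. This is a nontrivial linear condition on $g$, because every polynomial occurs as $G$.

For (iii), choose a basis $v_0,\dots,v_d$ of $V$ consisting of homogeneous polynomials, with $v_d\in V_r$. By Cramer's rule, the coefficient of $v_d$ in $\Pi q$ is $D_1/D_0$. Here $D_0$ is the Gram determinant of the basis, and both $D_0$ and $D_1$ are polynomials in the sample points.

For linearly independent polynomials $f_0,\dots,f_d$, the determinant $\det(f_i(\xi_l))$ is a nonzero polynomial in $\xi_0,\dots,\xi_d$. Thus $D_0\not\equiv0$. If $k<r$, then $q\notin V$. We can then choose $d+1$ points at which the determinants of $(v_0,\dots,v_d)$ and $(v_0,\dots,v_{d-1},q)$ are both nonzero. Repeat one point to obtain $N$ points. For this sample $\Pi q$ interpolates $q$, so $D_1/D_0$ is the ratio of the two determinants. Hence $D_1\not\equiv0$.

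The zero set of a nonzero polynomial has measure zero. So almost surely $D_0\ne0$ and, when $k<r$, $L^{r-k}w^*\to c_r(0)\ne0$.
\end{proof}

A symmetric design can hide this divergence. The surface $(u_1,u_2,u_1^2,u_1^3)$ has $s=2$ and $r=3$ at the origin. For $g=u_2^2$, the slope for the cube converges, because only even powers of $L$ occur. The slope for a random sample of $N\ge5$ points from the same cube almost surely grows like $1/L$.

\subsection{Closed submanifolds}

Now let $\cM$ be compact and without boundary. Choose a frame at each point, measurably but otherwise arbitrarily, and let $w^*(p)$ be the slope fitted at $p$. Let $\Sigma$ be the set of points that are not regular.

We call the embedding \emph{generic} if, for each $j\ge2$, the map $p\mapsto J_j(p)$ is transverse to the matrices of each fixed rank. This is tested in smooth local frames. Put
\[
\gamma=1+\min_{j\ge2}|d-n_j|,
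\]
and call the pair $(m,d)$ \emph{resonant} if $\gamma\le m$. The next lemma is in essence Feldman's dimension count \cite{Feldman}. Appendix \ref{app:generic} contains a proof.

\begin{lemma}[Generic embeddings]\label{lem:generic}
Generic embeddings are open and dense among the smooth embeddings of a closed $m$-manifold in $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If $(m,d)$ is not resonant, every generic embedding has $\Sigma=\emptyset$.
\item If $(m,d)$ is resonant, a unique $\nu\ge2$ satisfies $|d-n_\nu|=\gamma-1$. For a generic embedding, $J_{\nu-1}$ is everywhere surjective, $J_{\nu+1}$ is everywhere injective, and $\Sigma$ is the set where $\rank J_\nu<\min(d,n_\nu)$.
\item If $(m,d)$ is resonant, every closed $m$-manifold that embeds in $\R^d$ has a nonempty open set of generic embeddings with $\Sigma\ne\emptyset$.
\end{enumerate}
\end{lemma}

In the resonant case, let $Y(p)=G_1+\dots+G_\nu$. We call $g$ \emph{compatible} if
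\[
Y(p)\in\ran J_\nu(p)\qquad\text{for all }p\in\Sigma .
\]
This says that at each point of $\Sigma$, some affine function agrees with $g$ along $\cM$ up to $\cO(|u|^{\nu+1})$. When $\Sigma\neq\emptyset$, the compatible targets form a proper closed linear subspace, since $J_\nu$ is not surjective on $\Sigma$.

\begin{theorem}[Stability on generic closed manifolds]\label{thm:global}
Let $\cM$ be closed and generic, and let $\mu$ have a density. For all small $L$, problem \eqref{eq:ls} is well-posed at every $p\in\cM$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $(m,d)$ is not resonant, the formula of Corollary \ref{cor:regular}(i) holds uniformly on $\cM$.
\item If $(m,d)$ is resonant and $g$ is compatible, then $\sup_\cM|w^*|\le C$.
\item If $(m,d)$ is resonant and $g$ is not compatible, then
\[
\sup_\cM|w^*|\asymp\frac1L,\qquad\qquad
\vol\{p:|w^*(p)|>\lambda\}\asymp\lambda^{-\gamma}\quad\text{for } C\le\lambda\le\frac1{CL}.
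\]
\end{enumerate}
Here $\asymp$ denotes bounds in both directions, and all constants depend only on $\cM$, $g$ and $\mu$.
\end{theorem}

\begin{proof}
In case (i), every $J_j$ has constant rank. The objects in the proof of Theorem \ref{thm:formula} then depend smoothly on the point and the frame. Compactness of the orthonormal frame bundle makes the estimates uniform. The resonant case is the case $\sigma=0$ of Appendix \ref{app:resonant}.
\end{proof}

We note three consequences.
\begin{enumerate}
\item \textbf{Stability is not monotone in the codimension.} By Lemma \ref{lem:generic}(iii), blow-up occurs on an open set of embeddings and targets exactly in the resonant dimensions. Curves are always resonant, and hypersurfaces with $m\ge2$ never are. Surfaces are resonant for $d=4,5,6,\ 8,9,10,\ 13,14,15,\dots$, but not for $d=3,7,11,12,16,\dots$.
\item \textbf{The average sensitivity can diverge.} In case (iii), integration of the tail shows that $\int_\cM|w^*|^2$ has order $1/L$ if $\gamma=1$, order $\log(1/L)$ if $\gamma=2$, and order $1$ if $\gamma\ge3$.
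\item \textbf{Topology can force the blow-up.} Let $d=n_2$. If $\Sigma=\emptyset$, then $J_2$ trivializes $T^*\cM\oplus\mathrm{Sym}^2T^*\cM$, whose determinant bundle is $(\det T^*\cM)^{\otimes(m+2)}$. For odd $m$ this forces $\cM$ to be orientable, an obstruction of the kind studied in \cite{Pohl,Feldman}. Thus case (iii) applies to a generic target on every generic closed nonorientable $3$-manifold in $\R^9$.
\end{enumerate}

\section{Regularization by noise}

In this section $\mu$ has a density and $g$ has a bounded Hessian. We replace $X$ in \eqref{eq:ls} by $X+\sigma\eta$, where $0\le\sigma\le1$ and $\eta$ is an independent standard Gaussian vector in $\R^d$. As in \cite{HTW,LHT}, the target is evaluated at the noisy point.

\subsection{Solution formulas for noisy data}

Input noise acts as a ridge penalty, a principle that goes back at least to Bishop \cite{Bishop}. To state it exactly, put $g_\sigma(x)=\mathbb E\,g(x+\sigma\eta)$ and $\bar w=\expt{\nabla g_\sigma(X)}$. Then $g_\sigma-g=\cO(\sigma^2)$ and $\bar w=\nabla g(p)+\cO(L+\sigma)$.

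Given $X$, the residual has mean $w\cdot(X-p)+b-g_\sigma(X)$. By Gaussian integration by parts, its variance is $\sigma^2|w|^2-2\sigma^2w\cdot\nabla g_\sigma(X)$ plus a term independent of $(w,b)$. Up to an additive constant, the noisy loss is therefore
\begin{equation}\label{eq:ridge}
\big\langle|w\cdot(X-p)+b-g_\sigma(X)|^2\big\rangle+\sigma^2|w-\bar w|^2 .
\end{equation}

\begin{theorem}[Solution formula with noise]\label{thm:noiseformula}
Let $p$ be any point, let $2\le j\le s$, and let $\sigma=\theta L^j$ with $\theta>0$ fixed. Apply steps $1,\dots,j-1$ of \eqref{eq:elim} to the target $g(x)-\nabla g(p)\cdot(x-p)$. Let $\tilde a$ be the sum of the resulting vectors, and let $\tilde q$ be the term of degree $j$ of the remainder. Then
\[
w^*=\nabla g(p)+\tilde a+(F_j^*F_j+\theta^2I)^{-1}F_j^*\tilde q+\cO(L).
\]
\end{theorem}

\begin{proof}
The steps can be carried out because $V_i=\cH_i$ for $i<j$. Substitute
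\[
w=\nabla g(p)+\tilde a+\sum_{i=1}^{j-1}L^{j-i}c_i+v,\qquad b=g(p)+L^jc_0,
\]
with $c_i\in E_i$ and $v\in W_{j-1}^\perp$. Note that $\tilde a\perp v$. After division by $L^{2j}$, expression \eqref{eq:ridge} is a quadratic polynomial in $(c,v)$. Its coefficients are within $\cO(L)$ of those of
\[
\Big\langle\Big|c_0+\sum_{i=1}^{j-1}F_ic_i+v\cdot\phi_j-\tilde q\Big|^2\Big\rangle+\theta^2\big(|\tilde a|^2+|v|^2\big).
\]
This polynomial is strictly convex, so the two minimizers differ by $\cO(L)$.

The sum $c_0+\sum F_ic_i$ ranges over $\cP_{j-1}$. The polynomial $v\cdot\phi_j$ depends only on the component of $v$ in $E_j$. Hence the optimal $v$ lies in $E_j$ and minimizes $\|F_jv-\tilde q\|_{\cH_j}^2+\theta^2|v|^2$.
\end{proof}

For the parabola $y=\kappa u^2$, the uniform design and $j=2$, the correction to the gradient is $\frac12\kappa\,\partial_u^2g/(\kappa^2+\frac{45}4\theta^2)$. This agrees with the formula for normal noise in \cite[Section 3.2]{LHT}.

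\subsection{The noise level that removes the blow-up}

\begin{theorem}[Sharp noise threshold]\label{thm:noise}
Let $\cM$ be closed and generic, let $(m,d)$ be resonant, and put
\[
\eps=L+\sigma L^{-\nu}.
\]
For all small $L$ and all $\sigma\in[0,1]$, the solution is unique at every point, and $\sup_\cM|w^*|\le C(1+1/\eps)$. If $g$ is compatible, then $\sup_\cM|w^*|\le C$. If $g$ is not compatible and $\eps\le1/C$, then Theorem \ref{thm:global}(iii) holds with $\eps$ in place of $L$. The constants do not depend on $L$ or $\sigma$.
\end{theorem}

The proof is in Appendix \ref{app:resonant}. For an incompatible target, the slope thus stays uniformly bounded as $L\to0$ if and only if $\liminf\sigma/L^\nu>0$. When $\nu>2$, this is far less noise than the level $L^2$ at which the curvature term in Theorem \ref{thm:noiseformula} begins to shrink.

\section{Conclusions and open questions}

The osculating spaces and fundamental forms of the data manifold give a solution formula for local linear regression in every codimension. The defect of a point bounds the rate at which the slope diverges, and sampled data attain this rate for generic targets. On a generic closed manifold, blow-up occurs only in the resonant dimensions. Its size, its spatial extent and the noise needed to remove it are then determined up to constants.

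Our results are asymptotic in $L$, and we have not tracked how the constants depend on the manifold or on $d$. For a particular design, such as the cube, cancellations can lower the rate at a point of positive defect. The recursion \eqref{eq:recursion} detects them in finitely many steps, but we do not have a geometric description of them.

\appendix

\section{Osculating spaces of generic embeddings}\label{app:generic}

We prove Lemma \ref{lem:generic}. One may compute $J_j(p)$ from Taylor expansions in a fixed chart instead of the graph coordinates at $p$. This multiplies $J_j(p)$ on the left by an invertible matrix that depends smoothly on $p$. Neither its rank nor its transversality to the rank strata is affected.

Fix $j$ and $p_0$. Eliminating with an invertible minor of $J_j(p_0)$ of maximal size gives smooth invertible matrices $A(p)$ and $B(p)$ near $p_0$ such that
\begin{equation}\label{eq:normal}
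A\,J_j\,B=\begin{pmatrix}I&0\\0&S\end{pmatrix},\qquad S(p_0)=0 .
\end{equation}
Here $S$ is the Schur complement of the minor. Transversality at $p_0$ means that $S$ is a submersion at $p_0$. Equivalently, the derivative of $J_j$ maps $T_{p_0}\cM$ onto $\mathrm{Hom}(\ker J_j,\operatorname{coker}J_j)$.

\paragraph{Density and openness.}
The $n_j\times d$ matrices of rank $\min(d,n_j)-l$ form a submanifold of codimension $l(l+|d-n_j|)$. They define a submanifold of the same codimension in the space of $j$-jets. Thom's transversality theorem \cite[Chapter II, \S4]{GG} states that the maps whose jet extensions are transverse to a given countable family of submanifolds of jet spaces are residual, hence dense, in the $C^\infty$ topology. Embeddings form an open set, so generic embeddings are dense among them.

Let $j_0$ satisfy $n_{j_0}\ge d+m$. Transversality makes $J_{j_0}$ everywhere injective, and then so are all later $J_j$. Thus only finitely many $j$ matter. If $S$ is a submersion on a compact neighborhood, then $J_j$ is transverse there to every rank stratum. This property of $S$ survives small perturbations, as does maximal rank. A finite cover of $\cM$ gives openness.

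\paragraph{Parts (i) and (ii).}
If $|d-n_j|\ge m$, the strata with $l\ge1$ have codimension greater than $m$. A generic $J_j$ then has maximal rank everywhere. This proves (i).

For $j\ge2$, the monomials $u_1^{j-1}u_i$ $(i\ge1)$ and $u_i^j$ $(i\ge2)$ show that $n_j-n_{j-1}\ge2m-1$. So $|d-n_\nu|\le m-1$ implies $n_j\le d-m$ for $j<\nu$ and $n_j\ge d+m$ for $j>\nu$. This proves (ii).

\paragraph{Part (iii).}
We first construct a polynomial graph $\tilde\phi=(u,\tilde h)$ whose $J_\nu$ drops rank transversally at $0$. We use the following fact. If $w\cdot\tilde\phi=\psi\in\cH_{\nu+1}$, then, in the chart $u$, the derivative of $J_\nu w$ at $0$ in the $i$-th direction is $\partial_i\psi$.

Suppose that $d\le n_\nu$, so $\gamma=n_\nu-d+1$. Take as components of $\tilde\phi$ all monomials of degrees $1,\dots,\nu$ except $u_1^{\nu-1}u_i$ for $1\le i\le\gamma$, together with
\[
\psi=u_1^{\nu-1}(u_1^2+\dots+u_\gamma^2).
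\]
These are $d$ components. The kernel of $J_\nu(0)$ corresponds to $\psi$, and the omitted monomials are a basis of the cokernel. Modulo the range, $\partial_1\psi=(\nu+1)u_1^\nu$ and $\partial_i\psi=2u_1^{\nu-1}u_i$ for $2\le i\le\gamma$. These span the cokernel, as required.

Suppose that $d>n_\nu$, so $\gamma=d-n_\nu+1$. Take all monomials of degrees $1,\dots,\nu$ except $u_1^\nu$, together with $\psi_i=u_1^\nu u_i$ for $1\le i\le\gamma$. The kernel corresponds to the $\psi_i$, and $u_1^\nu$ spans the cokernel. The coefficients of $u_1^\nu$ in $\partial_l\psi_i$, for $i,l\le\gamma$, form the invertible matrix $\mathrm{diag}(\nu+1,1,\dots,1)$. Again the rank drops transversally.

Now take any embedding and write it near one point as a graph $h$. Replace $h$ by $h+\chi(u/t)(\tilde h-h)$, where $\chi$ is a cutoff function equal to $1$ near $0$. Since $\tilde h-h=\cO(|u|^2)$, the change is $\cO(t)$ in $C^1$. For small $t$ the result is an embedding that contains the germ $\tilde\phi$. A transverse intersection persists under small perturbations. Hence all nearby generic embeddings have $\Sigma\ne\emptyset$. \qed

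\section{Derivation of the bounds in resonant dimensions}\label{app:resonant}

We prove Theorem \ref{thm:noise}. Taking $\sigma=0$ gives the resonant case of Theorem \ref{thm:global}. In that case the bound on the Hessian is no restriction, since $g$ can be cut off away from $\cM$.

Write $J=J_\nu(p)$. Let $\pi$ delete the term of degree $\nu$ of a polynomial, so that $\pi J=J_{\nu-1}$. In this appendix, $|f|$ is the $L^2$ norm of a polynomial $f$ on the unit ball. Let $\delta(p)$ be the smallest of the $\min(d,n_\nu)$ singular values of $J$, so that $\Sigma=\{\delta=0\}$. A superscript $+$ denotes the pseudoinverse. The constants $c,C>0$ are independent of $p$, the frame, $L$ and $\sigma$.

\subsection{A comparison inequality}

\begin{lemma}\label{lem:compare}
For small $L$ the solution is unique at every $p$. If $\eps\ge1$, then $|w^*|\le C$. If $\eps\le1$, then for every $z\in\R^d$,
\begin{equation}\label{eq:key}
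|J(w^*-z)|+\eps|w^*-z|\le C\big(|Jz-Y|+\eps(1+|z|)\big).
\end{equation}
\end{lemma}

\begin{proof}
Minimizing \eqref{eq:ridge} over $b$ leaves
\[
\cE(w)^2=\Var\big(w\cdot X-g_\sigma(X)\big)+\sigma^2|w-\bar w|^2 .
\]
Its quadratic part is $\|w\|_*^2=\Var(w\cdot X)+\sigma^2|w|^2$. Since $\mu$ has a density, the standard deviation is a norm on $\cH_1\oplus\dots\oplus\cH_{\nu+1}$. Taylor's formula therefore gives
\[
\Var(w\cdot X)^{1/2}\ge c\sum_{i=1}^{\nu+1}L^i|w\cdot\phi_i|-CL^{\nu+2}|w| .
\]
The sum is at least $L^\nu|Jw|$. It is also at least $L^{\nu+1}|J_{\nu+1}w|\ge cL^{\nu+1}|w|$, by Lemma \ref{lem:generic}(ii) and compactness. Since $L^\nu\eps=L^{\nu+1}+\sigma$, we obtain for small $L$
\begin{equation}\label{eq:coercive}
\|w\|_*\ge cL^\nu\big(|Jw|+\eps|w|\big).
\end{equation}
In particular the minimizer is unique.

Suppose first that $\pi(Jz-Y)=0$. Then $Jz-Y$ is homogeneous of degree $\nu$, so
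\[
z\cdot(X-p)+g(p)-g_\sigma(X)=L^\nu(Jz-Y)(\xi)+\cO\big(L^{\nu+1}(1+|z|)+\sigma^2\big).
\]
As $\bar w$ is bounded, it follows that $\cE(z)\le CL^\nu\big(|Jz-Y|+\eps(1+|z|)\big)$. We also have $\cE(z)^2=\cE(w^*)^2+\|z-w^*\|_*^2$. Together with \eqref{eq:coercive}, this proves \eqref{eq:key} for such $z$, whatever the size of $\eps$.

The map $J_{\nu-1}$ is everywhere surjective, so $J_{\nu-1}^+$ is a uniformly bounded right inverse. The choice $z=J_{\nu-1}^+\pi Y$ gives $|w^*|\le C$ when $\eps\ge1$.

For $\eps\le1$ and arbitrary $z$, put $z'=z-J_{\nu-1}^+\pi(Jz-Y)$. Then $\pi(Jz'-Y)=0$ and $|z'-z|\le C|Jz-Y|$. Inequality \eqref{eq:key} for $z'$ and the triangle inequality give \eqref{eq:key} for $z$.
\end{proof}

From now on $\eps\le1$. A change of frame acts on $J$ and $Y$ by the same isometry. We may therefore evaluate \eqref{eq:key} in a smooth local frame, whichever frame was used to define $w^*(p)$.

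Near a point $p_0\in\Sigma$ we use \eqref{eq:normal} with $j=\nu$, and split $AY=(Y',Y'')$ into the corresponding blocks. We choose the neighborhood so that the following hold.
\begin{itemize}
\item The entries of $S$, with further functions if needed, form a coordinate system. Its range is a product of a small Frobenius ball $\{|S|<t_0\}$ and another ball.
\item The maps $A^{\pm1}$, $B^{\pm1}$ and $Y$, as well as the coordinate map and its inverse, are bounded and Lipschitz.
\end{itemize}
Then $\delta$ is comparable to the smallest singular value of $S$. Also, $Y\in\ran J$ if and only if $Y''\in\ran S$. Finitely many such neighborhoods cover $\Sigma$, and $\delta\ge c$ outside their union.

\subsection{Upper bounds for all targets}

Taking $z=0$ in \eqref{eq:key} gives $|Jw^*|+\eps|w^*|\le C$. If $d\le n_\nu$, then $\delta|w^*|\le|Jw^*|\le C$. If $d>n_\nu$ and $\delta>0$, take $z=J^+Y$. Then $Jz=Y$ and $|z|\le C/\delta$, so \eqref{eq:key} gives $|w^*|\le C/\delta$. In all cases,
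\begin{equation}\label{eq:upper}
|w^*(p)|\le\frac{C}{\delta(p)+\eps}.
\end{equation}

We claim that $\vol\{\delta\le t\}\le Ct^\gamma$. In each of the neighborhoods above, $S$ or its transpose has $l$ columns in $\R^{l+\gamma-1}$, for some $l\ge1$. If its smallest singular value is at most $t$, one column lies within $\sqrt l\,t$ of the span of the others. That span has codimension at least $\gamma$. By Fubini's theorem, the matrices with this property in a bounded set have measure $\cO(t^\gamma)$. The entries of $S$ are coordinates, so the claim follows. With \eqref{eq:upper}, it gives
\[
\vol\{|w^*|>\lambda\}\le C\lambda^{-\gamma}\qquad\text{for all }\lambda>0 .
\]

\subsection{Compatible targets}

By \eqref{eq:upper}, it suffices to bound $w^*(p)$ for $p$ in one of the neighborhoods above. Let $S(p)=\sum_i\delta_ix_iv_i^T$ be a singular value decomposition with all $\delta_i>0$. Delete its $i$-th term and keep the remaining coordinates fixed. This defines a point $p_i\in\Sigma$ at distance at most $C\delta_i$ from $p$.

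By compatibility, $Y''(p_i)$ lies in the span of the $x_l$ with $l\ne i$. Since $Y''$ is Lipschitz, for every $i$ we have
\[
|x_i\cdot Y''(p)|\le C\delta_i,\qquad \operatorname{dist}\big(Y''(p),\ran S(p)\big)\le C\delta_i .
\]
The first bound shows that $z=B(Y',S^+Y'')$ satisfies $|z|\le C$.

If $p\in\Sigma$ or $d\ge n_\nu$, then $Y''\in\ran S$. In that case $Jz=Y$, and \eqref{eq:key} gives $|w^*-z|\le C$. Otherwise $J$ is injective, and the second bound gives $|Jz-Y|\le C\delta$. Now \eqref{eq:key} yields
\[
(\delta+\eps)|w^*-z|\le C(\delta+\eps).
\]
In both cases $|w^*(p)|\le C$.

\subsection{Incompatible targets}

There is a point $p_0\in\Sigma$ with $Y''(p_0)\ne0$. We may assume that the rank of $J(p_0)$ is one less than maximal. To see this, choose a small matrix of the shape of $S$ whose rank is one less than maximal and whose range is orthogonal to $Y''(p_0)$. It equals $S(p)$ for a point $p$ close to $p_0$. Then $Y''(p)\cdot Y''(p_0)\ne0$, so $Y''(p)\notin\ran S(p)$. We replace $p_0$ by $p$ and form \eqref{eq:normal} anew.

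Now $S$ is a single row or column with $\gamma$ entries. Let $y_0=Y''(p_0)\ne0$, and let $v$ be a unit vector in the domain of $S$. Given $0<\theta<\min(1,|y_0|/2)$, choose a neighborhood $U$ of $p_0$ on which $|Y''-y_0|\le\theta$. Set
\[
U_t=\{p\in U:\ |S(p)-t\,y_0v^T|\le\theta t\}.
\]
The entries of $S$ are coordinates, so there are $c_\theta>0$ and $t_\theta\in(0,1)$ with $\vol U_t\ge c_\theta t^\gamma$ for $0<t\le t_\theta$.

For $p\in U_t$, take $z=B(Y',v/t)$. Then $|z|\le C/t$, and $A(Jz-Y)=(0,\ Sv/t-Y'')$ has norm at most $2\theta$. By \eqref{eq:key},
\[
|Jw^*-Y|\le C(\theta+\eps/t).
\]
On the other hand, $|S|\le Ct$ on $U_t$. So the second block of $A(Jw^*-Y)$ has norm at least $|y_0|/2-Ct|w^*|$. Therefore
\[
\frac{|y_0|}2\le C_1\big(t|w^*|+\theta+\eps/t\big),
\]
where $C_1$ does not depend on $\theta$ or $t$. Fix $\theta\le|y_0|/(8C_1)$. Then
\[
|w^*(p)|\ge\frac{|y_0|}{4C_1t}\qquad\text{for } p\in U_t\text{ and }\ \eps/\theta\le t\le t_\theta .
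\]
For small $\eps$, the choice $t=\eps/\theta$ gives $\sup_\cM|w^*|\ge c/\eps$. The choice $t=|y_0|/(8C_1\lambda)$ gives $\vol\{|w^*|>\lambda\}\ge c\lambda^{-\gamma}$ for $C\le\lambda\le1/(C\eps)$. These match the upper bounds and complete the proofs of Theorems \ref{thm:global} and \ref{thm:noise}. \qed

\end{document}
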